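\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ys}{\bm{y}^\star}
\newcommand{\one}{\mathbf{1}}

\title{Truncated Power Self-Distillation Sharpens\\ at the Minimax Rate for Every Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can be sharpened by fine-tuning it on samples from its own power distribution.
\citet{tomihari} proved that a student from a class of size $M$ puts mass $1-\delta$ on the most likely completions, for all but an $\epsilon$ fraction of prompts and with confidence $1-\rho$, after $O(\log(M/\rho)/(\delta\epsilon))$ samples.
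Their guarantee needs an exponent so large that the teacher is already sharp.
We remove this requirement and determine the optimal sample complexity at every exponent.
Suppose the teacher puts mass at least $m$ on the maximizers, and any other completion is at most $\eta$ times as likely as a maximizer.
For all sufficiently large $M$, the minimax sample complexity is
\[
\Theta\!\left(\Big(1+\frac{\eta}{\delta+\rho}\Big)\frac{\log M}{\epsilon\,m\,(1-\sqrt\eta)^2}\right),
\]
with universal constants and with $\delta=0$ allowed.
The rate is attained by truncating and rounding the maximum likelihood student, whereas every student that stays inside the class must pay the factor $1/\delta$.
When base-model likelihoods are also observed, the factor $1+\eta/(\delta+\rho)$ disappears.
This gives the query complexity of sharpening in the sample-and-evaluate framework of \citet{huang} up to constants, and removes the factor $1/\delta$ whose necessity they left open.
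\end{abstract}

\section{Introduction}
Self-improvement of language models is often explained as \emph{sharpening}: training moves probability onto the completions that the base model $\pi$ already ranks highest \citep{huang}.
The power distribution $\pi_\alpha\propto\pi^\alpha$ is a natural teacher for this purpose.
Sampling from it improves reasoning \citep{karan}, and distilling it avoids paying the sampling cost at test time \citep{tomihari}.

The existing theory covers only a student that copies a sharp teacher.
The sharpening bound of \citet[Proposition~3]{tomihari} is the sum of an estimation term proportional to $1/\delta$ and the probability that the teacher itself is not sharp.
The second term does not decrease with more data, so consistency requires $\alpha\to\infty$, while their experiments use $\alpha=4$.
The factor $1/\delta$ also appears in the Best-of-$N$ analysis of \citet{huang}, who ask whether it can be removed.
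How many samples does sharpening really need at a given exponent?

We answer this question with matching upper and lower bounds.
The student should learn the teacher's \emph{ranking} of completions and discard the lower part of it.
It can then be perfectly sharp on most prompts even if the teacher rarely produces a maximizer.
We make three contributions, which Table~\ref{tab:rates} sets against the earlier bounds.
\begin{itemize}
\item We give a student that reaches $\delta=0$ at every fixed exponent under the assumptions of \citet{tomihari} (Theorem~\ref{thm:upper}). Under a margin condition, the same rates hold without any model of the teacher, given a class that contains the map from prompts to maximizers (Proposition~\ref{prop:maps}).
\item We determine the minimax sample complexity jointly in the exponent, the margin and coverage of the base model, and $M,\epsilon,\delta,\rho$ (Theorem~\ref{thm:minimax}). We also show that maximum likelihood alone cannot attain it (Proposition~\ref{prop:proper}).
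\item We close the gap between the upper and lower bounds of \citet{huang} in the sample-and-evaluate framework (Theorem~\ref{thm:query}).
\end{itemize}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{2.1}
\caption{Cost of $(\epsilon,\delta)$-sharpening with confidence $1-\rho$, up to constants. The earlier bounds are from \citet{tomihari} in the first row and \citet{huang} in the last two; the earlier lower bound is stated for the expected loss. The second row assumes Eq.~\eqref{eq:size}, and $\bar C$ bounds the coverage coefficient.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Resource & Earlier bound & This paper\\
\midrule
Samples from a sharp teacher (upper) & $\dfrac{\log(M/\rho)}{\delta\epsilon}$ & $\dfrac{\log M+\delta^{-1}\log(1/\rho)}{\epsilon}$\\
Samples at any exponent (upper and lower) & none & $\Big(1+\dfrac{\eta}{\delta+\rho}\Big)\dfrac{\log M}{\epsilon m(1-\sqrt\eta)^2}$\\
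Base-model queries (upper) & $\dfrac{\bar C\log(M/\rho)\log(1/\delta)}{\delta\epsilon^2}$ & $\dfrac{\bar C\log(M/\rho)}{\epsilon^2}$\\
Base-model queries (lower) & $\dfrac{\bar C\log M}{\epsilon^2(1+\log(\bar C/\epsilon))}$ & $\dfrac{\bar C\log(M/\rho)}{\epsilon^2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related work}
\noindent\textbf{Sharpening and power distillation.}
\citet{huang} introduced $(\epsilon,\delta)$-sharpening and analyzed fine-tuning on Best-of-$N$ samples.
\citet{tomihari} obtained the corresponding bound for the power teacher.
These two results are the closest to ours.
\citet{fu} analyze iterated self-rewarding, with a bound that scales as $1/(\delta\sqrt n)$ in $\delta$ and the sample size $n$.
\citet{oppd} and \citet{opsd} develop on-policy methods for matching the power distribution.
Our goal is instead to recover its maximizers from as few samples as possible.

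\noindent\textbf{Learning from demonstrations and noisy labels.}
\citet{joshi} learn from demonstrations when many answers are correct and only the reward lies in a small class, and they show that maximum likelihood can fail there.
\citet{chakraborty} study students that return several answers.
Both works compete with the expected reward of the demonstrator, whereas our student has to exceed its teacher and is judged prompt by prompt.
The assumption of Proposition~\ref{prop:maps} is modeled on that of \citet{joshi}.
With unique maximizers, our problem is classification under a bounded-noise condition, for which fast rates are classical \citep{massart}; see also the greedy-decoding observation of \citet[Proposition~3.1]{huang}.
The main difficulty here, and the factor $1+\eta/(\delta+\rho)$, come from large target sets.

\noindent\textbf{Techniques.}
Our truncation is a sequence-level form of nucleus sampling \citep{holtzman}.
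\citet{hewitt} and \citet{finlayson} explain token-level truncation as the removal of estimation error.
Replaying demonstrations on observed inputs is familiar from tabular imitation learning \citep{rajaraman}, and our concentration step follows arguments for the missing mass \citep{mcallester}.
We also use tests between convex sets \citep{lecam,birge} and the methods of Assouad and Fano \citep{yu}.
The random-code lower bound uses a second-moment estimate of the kind found in soft covering \citep{cuff}.

\section{Preliminaries}
\noindent\textbf{Notation.}
Prompts are drawn from a distribution $\mu$ on a countable set $\X$, such as the set of finite strings.
Completions lie in the finite set $\Y=\mathcal V^T$.
A policy assigns a distribution on $\Y$ to each prompt.
The squared Hellinger distance is $H^2(p,q):=\sum_y(\sqrt{p(y)}-\sqrt{q(y)})^2$.
The letters $C,C_0$ denote universal constants, and $\lesssim$, $\gtrsim$, $\asymp$ hide only universal constants.

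\noindent\textbf{Sharpening.}
The maximizers of the base model form the set $\ys(x):=\arg\max_y\pi(y\mid x)$.
Given target sets $G(x)\subseteq\Y$ and $\delta\in[0,1)$, the loss of a student $\widehat\pi$ is
\[
L_\delta(\widehat\pi):=\PP_{x\sim\mu}\big[\widehat\pi(G(x)\mid x)<1-\delta\big].
\]
Unless stated otherwise, $G=\ys$.
In that case $\widehat\pi$ is \emph{$(\epsilon,\delta)$-sharpened} if $L_\delta(\widehat\pi)\le\epsilon$.
Since $L_\delta\le L_0$, a bound at $\delta=0$ covers every $\delta$.

\noindent\textbf{Power self-distillation.}
For $\alpha\ge1$, let $\pi_\alpha(y\mid x):=\pi(y\mid x)^\alpha/\sum_{y'}\pi(y'\mid x)^\alpha$.
The learner receives $n$ independent pairs with $x_i\sim\mu$ and $y_i\sim p(\cdot\mid x_i)$, where the teacher is $p=\pi_\alpha$.
It knows a class $\Pi\ni p$ with $|\Pi|\le M$.
For the maximum likelihood estimator (MLE) over $\Pi$, \citet[Proposition~3]{tomihari} show that, with probability at least $1-\rho$,
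\begin{equation}
\label{eq:old}
L_\delta(\widehat\pi_{\mathrm{MLE}})\lesssim\frac{\log(M/\rho)}{\delta n}+\PP_{x\sim\mu}\big[\pi_\alpha(\ys(x)\mid x)\le1-\delta/2\big].
\end{equation}

\section{Sharpening does not require a sharp teacher}
This section replaces sharpness of the teacher by a gap in its ranking (Section~\ref{sec:sep}), constructs a student that exploits the gap (Section~\ref{sec:alg}), and then weakens the assumption on the class (Section~\ref{sec:maps}).

\subsection{Separated prompts}
\label{sec:sep}
\begin{definition}[Separation]
\label{def:sep}
Let $m\in(0,1]$ and $\eta\in[0,1)$.
A prompt $x$ is \emph{$(m,\eta)$-separated} for a teacher $p$ and target $G$ if there is a level $\ell>0$ such that
\[
p\big(\{y:p(y\mid x)\ge\ell\}\mid x\big)\ge m
\qquad\text{and}\qquad
p(y\mid x)\le\eta\ell\quad\text{for all }y\notin G(x).
\]
Throughout, we write $\gamma:=1-\sqrt\eta$.
\end{definition}

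For the power teacher, $m$ and $\eta$ can be read off from the base model.
Let $\B(c,g)$ be the set of base models with \emph{coverage} $c\in(0,1/2]$ and \emph{margin} $g>0$.
This means that, at every prompt, $\pi(\ys(x)\mid x)\ge c$ and each non-maximizer is at most $e^{-g}$ times as likely as a maximizer.
If $a$ is the largest probability at $x$, the maximizers contribute at least $a^{\alpha-1}c$ to $\sum_y\pi(y\mid x)^\alpha$, and the other completions contribute at most $(ae^{-g})^{\alpha-1}(1-c)$.
Every prompt is therefore separated for $\pi_\alpha$ with
\begin{equation}
\label{eq:params}
m=\Big(1+\frac{1-c}{c}\,e^{-(\alpha-1)g}\Big)^{-1},\qquad\eta=e^{-\alpha g}.
\end{equation}

Separation does not rely on exact ties or on a margin.
For an arbitrary base model, let $G(x)$ consist of the completions within $2g$ of the largest log-likelihood.
Then $x$ is $(m,e^{-\alpha g})$-separated as soon as $\pi_\alpha$ puts mass $m$ on the completions within $g$ of it.

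\subsection{Truncated self-distillation}
\label{sec:alg}
The procedure takes the class $\Pi$, the parameter $m$, and $n$ pairs, where we take $n$ even.
It does not use $\eta$, $G$, or $\mu$.
\begin{enumerate}
\item \textbf{Fit.} Let $q$ be an MLE over $\Pi$ on the first $n/2$ pairs.
\item \textbf{Truncate.} For each $x$, choose a threshold $t>0$ and a filter $w_x:\Y\to[0,1]$ that equals $1$ where $q(y\mid x)>t$, equals $0$ where $q(y\mid x)<t$, and satisfies $\sum_yq(y\mid x)w_x(y)=m/4$. The \emph{nucleus} is the distribution $r_x(y):=4q(y\mid x)w_x(y)/m$.
\item \textbf{Round.} Draw $n'\sim\mathrm{Poisson}(n/8)$ and take the first $\min\{n',n/2\}$ unused pairs. Keep each pair $(x_i,y_i)$ independently with probability $w_{x_i}(y_i)$. If no pair is kept at $x$, let $\widehat\pi(\cdot\mid x)$ be the point mass at one draw from $r_x$, made independently across prompts and then fixed. Otherwise, apply one of three rules:
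\begin{itemize}
\item \textsc{First}: the point mass at the first completion kept at $x$;
\item \textsc{Average}: the empirical distribution of the completions kept at $x$;
\item \textsc{Best}: the point mass at a kept completion with the largest $\pi(y\mid x)$.
\end{itemize}
\end{enumerate}
Only \textsc{Best} needs the base-model likelihoods of the training completions.

\begin{theorem}[Sharpening at any exponent]
\label{thm:upper}
Let $p\in\Pi$ be any teacher, with $|\Pi|\le M$.
Fix a target $G$, $\rho\in(0,1/2]$, $\delta\in(0,1)$, $m\in(0,1]$, and $\eta\in[0,1)$, and put
\[
\beta:=\PP_{x\sim\mu}[x\text{ is not $(m,\eta)$-separated}],\qquad R:=\frac{\log(M/\rho)}{nm\gamma^2}.
\]
Each of the following holds with probability at least $1-\rho$ over the data and the rounding.
\begin{enumerate}
\item[(i)] With \textsc{First}, $L_0(\widehat\pi)\le\beta+C(1+\eta/\rho)R$.
\item[(ii)] With \textsc{Average}, $L_\delta(\widehat\pi)\le\beta+C(1+\eta/\delta)R+C\log(1/\rho)/(\delta nm)$.
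\item[(iii)] With \textsc{Best}, $L_0(\widehat\pi)\le\beta+CR$, provided each $G(x)$ is an upper level set of $\pi(\cdot\mid x)$, as $\ys(x)$ is.
\end{enumerate}
Moreover, \textsc{First} satisfies $\E L_0(\widehat\pi)\le\beta+C\log(2M)/(nm\gamma^2)$.
\end{theorem}

Appendix~\ref{app:upper} contains the proof.
After truncation, the student's mass outside $G$ is bounded by its estimation error alone, however often the teacher errs.
Rounding turns this average error into a fraction of prompts.
Independent rounding is reliable over many rare prompts, but one bad draw on a frequent prompt would be costly.
Frequent prompts therefore reuse teacher completions that pass the filter, and these have an error bound smaller by the factor $\eta$.

\noindent\textbf{Comparison to \citet{tomihari}.}
Parts (i) and (ii) use the same data and class assumption as Eq.~\eqref{eq:old}, and they improve both of its terms.

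First, fix any $\alpha\ge1$ and any base model.
Since $\Y$ is finite, each prompt is separated for all small enough $m$ and $\gamma$.
Taking $m=\gamma=n^{-1/4}$ in (i) shows that $L_0(\widehat\pi)\to0$ in probability.
In contrast, the teacher term of Eq.~\eqref{eq:old} can equal $1$ for every $n$.

Second, consider $\B(c,g)$ with $\delta\le1/2$, and an exponent for which Eq.~\eqref{eq:params} gives $m>1-\delta/2$, so that this teacher term vanishes.
Then $\eta<\delta$, and (ii) gives $L_\delta\lesssim(\log M+\delta^{-1}\log(1/\rho))/n$.
The complexity of the class is no longer divided by $\delta$.

\noindent\textbf{Implication for true reward.}
Let $G(x)$ be the set of correct completions.
The expected accuracy of \textsc{First} is then at least $1-\beta-C\log(2M)/(nm\gamma^2)$, although the teacher's accuracy on a separated prompt can be as low as $m$.

\subsection{A class of maximizer maps suffices}
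\label{sec:maps}
The assumption $\pi_\alpha\in\Pi$ asks the class to describe the probability of every completion.
Under a margin condition, it is enough to describe which completions are best.

\begin{proposition}[No model of the teacher is needed]
\label{prop:maps}
Let $\pi\in\B(c,g)$, and let $m,\eta$ be given by Eq.~\eqref{eq:params}.
Suppose the learner knows only $m$, $\eta$, and a class $\mathcal S\ni\ys$ of at most $M$ maps from $\X$ to nonempty subsets of $\Y$.
Then Steps 1 and 2 can be replaced so that parts (i)--(iii) of Theorem~\ref{thm:upper} hold for $p=\pi_\alpha$ and $G=\ys$, with $\beta=0$.
\end{proposition}

Any class $\Pi\ni\pi_\alpha$ yields such an $\mathcal S$, and one class $\mathcal S$ serves for all exponents.
We prove the proposition in Appendix~\ref{app:maps}.

\section{From upper bounds to minimax rates}
We now show that these rates are optimal, first for teacher samples and then for queries to the base model.

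\subsection{The optimal number of teacher samples}
An \emph{instance} consists of $\X$, $\Y$, $\mu$, and a list of at most $M$ base models in $\B(c,g)$.
Let $n^\star$ be the least $n$ with the following property.
For every instance there is a learner that, for each $\pi$ in the list, turns $n$ pairs from the teacher $\pi_\alpha$ into an $(\epsilon,\delta)$-sharpened policy with probability at least $1-\rho$.
The learner may know the instance, be randomized, and output any policy.

\begin{theorem}[Minimax sample complexity]
\label{thm:minimax}
Let $\alpha\ge1$, $g>0$, $c\in(0,1/2]$, $\epsilon,\rho\in(0,1/8]$, and $\delta\in[0,1/2)$.
Define $m,\eta$ by Eq.~\eqref{eq:params}, and suppose that
\begin{equation}
\label{eq:size}
\log M\ge C_0\log\frac1{\rho\gamma},
\qquad\text{and, if }\delta>\rho,\quad
\log M\ge\frac{\log(1/\rho)}{\delta+\eta}.
\end{equation}
Then
\begin{equation}
\label{eq:minimax}
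n^\star\asymp\Big(1+\frac{\eta}{\delta+\rho}\Big)\frac{\log M}{\epsilon\,m\gamma^2}.
\end{equation}
The rate is attained by \textsc{First} when $\delta\le\rho$ and by \textsc{Average} when $\delta>\rho$.
\end{theorem}

Appendix~\ref{app:minimax} gives the proof.
Eq.~\eqref{eq:minimax} separates three effects of the exponent.
The factor $\gamma^{-2}\asymp1+(\alpha g)^{-2}$ is the cost of resolving the margin.
The factor $m^{-1}\asymp1+e^{-(\alpha-1)g}/c$ is the cost of seeing a maximizer.
The factor $1+e^{-\alpha g}/(\delta+\rho)$ is the cost of being reliable on a frequent prompt with many maximizers.
All three are bounded once
\[
\alpha\ge1+\frac1g\log\max\Big\{\frac1c,\frac1{\delta+\rho}\Big\}.
\]
From there on $n^\star\asymp\epsilon^{-1}\log M$, and a larger exponent saves at most a constant factor.

\noindent\textbf{When the factor $1/\delta$ can be removed.}
At constant confidence, $n^\star$ does not depend on $\delta$.
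If $\rho\le\delta$ and $\eta$ is a constant, however, every learner pays $\delta^{-1}\log M$.
The next result shows that the MLE pays this price at all exponents, even at constant confidence.

\begin{proposition}[Students inside the class]
\label{prop:proper}
Let $\alpha\ge1$, $g>0$, $\epsilon\in(0,1/2]$, $\delta\in(0,1/4)$, and $M\ge16$.
There is an instance with $M$ models in $\B(1/2,g)$ for which the following holds, where $\Pi$ is the class of their power distributions.
Any learner that outputs a member of $\Pi$, and is $(\epsilon,\delta)$-sharpened with probability at least $1/2$ for each model, needs $n\ge\log M/(64\delta\epsilon)$.
\end{proposition}

The estimation term of Eq.~\eqref{eq:old} therefore has the right dependence on $\delta$, $M$, and $n$ for the MLE, and our improvement requires a different student.
See Appendix~\ref{app:proper}.

\subsection{The optimal number of base-model queries}
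In the sample-and-evaluate framework of \citet{huang}, the learner draws $n$ prompts and $N$ completions from $\pi$ for each prompt, and it observes their likelihoods.
Its cost is $nN$.
The coverage coefficient is $C_{\mathrm{cov}}(\pi):=\E_{x\sim\mu}[1/\pi(\ys(x)\mid x)]$.
Write $\pi^{\mathrm{BoN}}_N$ for the law of the most likely of $N$ draws, with ties broken uniformly at random.

\begin{theorem}[Query complexity of sharpening]
\label{thm:query}
Let $\bar C\ge2$, $M\ge2$, $\epsilon\in(0,1/16]$, and $\rho\in(0,1/8]$.
\begin{enumerate}
\item[(i)] Let $N=1+\lceil8\bar C/\epsilon\rceil$. Suppose $C_{\mathrm{cov}}(\pi)\le\bar C$ and $\pi_N^{\mathrm{BoN}}\in\Pi$, with $|\Pi|\le M$. Then \textsc{Best}, run on Best-of-$N$ completions with $m=1/2$, is $(\epsilon,0)$-sharpened with probability at least $1-\rho$ at a cost $nN\lesssim\bar C\log(M/\rho)/\epsilon^2$.
\item[(ii)] There are a distribution $\mu$ and a list of at most $M$ base models with $C_{\mathrm{cov}}\le\bar C$ such that, for every $\delta\in[0,1/2)$, any learner that is $(\epsilon,\delta)$-sharpened with probability at least $1-\rho$ for each model has $nN\gtrsim\bar C\log(M/\rho)/\epsilon^2$.
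\end{enumerate}
\end{theorem}

The class assumption in (i) is Assumption~4.1 of \citet{huang}.
A learner that knows a list containing $\pi$ can always satisfy it, so the two parts match.
Part (i) removes the factor $\delta^{-1}\log(1/\delta)$ from the bound in their Theorem~4.1 by post-processing their estimator.
Part (ii) removes the logarithmic loss in their Theorem~3.1 and adds the dependence on $\rho$.
Both parts are proved in Appendix~\ref{app:query}.

\section{Conclusion}
A power teacher with any exponent can train a student that is perfectly sharp on all but an $\epsilon$ fraction of prompts.
Truncating and rounding the MLE does so at the minimax rate in Eq.~\eqref{eq:minimax}, and the same procedure is query-optimal in the sample-and-evaluate framework.

\noindent\textbf{Limitations.}
The results are statistical: we assume exact teacher samples, an exact MLE, and exact thresholds, and we report no experiments.
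The procedure takes $m$ as an input.
Theorem~\ref{thm:minimax} does not settle classes too small for Eq.~\eqref{eq:size}, although the upper bounds still apply to them.
At a single exponent, the teacher term of Eq.~\eqref{eq:old} can be smaller than our $\beta$ if prompts have very many maximizers together with near-ties of small total mass.
Theorem~\ref{thm:query} concerns a fixed number of completions per prompt; adaptive sampling can improve the dependence on $\epsilon$ \citep{huang}.

\appendix
\section{Proofs and background}

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
We use one lemma for each step of the procedure.
The first is standard and is also the starting point of \citet{tomihari}.

\begin{lemma}[MLE]
\label{lem:mle}
For $\rho'\in(0,1)$, with probability at least $1-\rho'$, the MLE $q$ on $n/2$ pairs satisfies
$\E_{x\sim\mu}H^2(p(\cdot\mid x),q(\cdot\mid x))\le4\log(M/\rho')/n$.
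\end{lemma}
\begin{proof}
Fix a member of $\Pi$ at mean squared Hellinger distance $h$ from $p$.
The square root of its likelihood ratio against $p$ has mean $(1-h/2)^{n/2}\le e^{-nh/4}$.
By Markov's inequality, its likelihood is at least that of $p$ with probability at most $e^{-nh/4}$.
Take a union bound over the members with $h>4\log(M/\rho')/n$.
\end{proof}

\begin{lemma}[Truncation]
\label{lem:nucleus}
Fix an $(m,\eta)$-separated prompt and drop it from the notation.
Let $w$ and $r$ be obtained from any $q$ by Step 2, and set $\xi:=48H^2(p,q)/(m\gamma^2)$.
If $\xi<1$, then
\begin{equation}
\label{eq:filter}
r(G^c)\le\xi,\qquad
a:=\sum_yp(y)w(y)\ge\frac m8,\qquad
\theta:=\frac1a\sum_{y\notin G}p(y)w(y)\le\eta\xi.
\end{equation}
\end{lemma}
\begin{proof}
Write $H=H(p,q)$.
For any $f:\Y\to[0,1]$, the triangle inequality for the vectors $\sqrt{pf}$ and $\sqrt{qf}$ gives
\begin{equation}
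\label{eq:tri}
\big|\sqrt{\E_pf}-\sqrt{\E_qf}\big|\le H.
\end{equation}
With $f=w$, this yields $\sqrt a\ge\sqrt m\,(1/2-1/\sqrt{48})\ge\sqrt{m/8}$.

Let $\ell$ be the level in Definition~\ref{def:sep}.
We claim that $\sqrt t\ge(1-\gamma/2)\sqrt\ell$.
Suppose not, and split $\{p\ge\ell\}$ into the part $A_1$ where $q>t$ and the part $A_2$ where $q\le t$.
One of them has $p$-mass at least $m/2$.
If it is $A_1$, then $q(A_1)\le m/4$ and Eq.~\eqref{eq:tri} give $H^2\ge(1/\sqrt2-1/2)^2m>m/24$.
If it is $A_2$, then $\sqrt q\le(1-\gamma/2)\sqrt p$ on $A_2$, so $H^2\ge m\gamma^2/8$.
Both contradict $\xi<1$, which proves the claim.

Now let $y\notin G$ with $w(y)>0$.
Then $\sqrt{q(y)}\ge(1-\gamma/2)\sqrt\ell$ and $\sqrt{p(y)}\le(1-\gamma)\sqrt\ell$.
Since $1-\gamma\le(1-\gamma/2)^2$, it follows that
\[
d(y):=\sqrt{q(y)}-\sqrt{p(y)}\ge\frac\gamma2\max\big\{\sqrt\ell,\sqrt{q(y)}\big\}.
\]
Hence $q(y)\le4d(y)^2/\gamma^2$ and $p(y)\le\eta\ell\le4\eta\,d(y)^2/\gamma^2$.
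Summing over these $y$ gives $r(G^c)\le16H^2/(m\gamma^2)\le\xi$ and $\theta\le32\eta H^2/(m\gamma^2)\le\eta\xi$.
\end{proof}

\begin{lemma}[Rounding]
\label{lem:round}
Fix filters $w_x$, distributions $r_x$, a set $\X_0\subseteq\X$, and a function $\xi:\X_0\to[0,\infty)$.
Suppose Eq.~\eqref{eq:filter} holds at every $x\in\X_0$ with $\xi(x)<1$.
For $\rho'\in(0,1)$, put
\[
\bar\xi:=\sum_{x\in\X_0}\mu(x)\xi(x),\qquad
\lambda:=\frac{nm}{64},\qquad
B:=\mu(\X_0^c)+2\bar\xi+\frac{\log(1/\rho')}{\lambda}.
\]
Each of the following holds with probability at least $1-2\rho'-e^{-n/5}$ over Step 3:
\[
\textsc{First:}\ \ L_0\le B+\frac{\eta\bar\xi}{\rho'},
\qquad\qquad
\textsc{Average:}\ \ L_\delta\le B+\frac{12\eta\bar\xi}{\delta}+\frac{8\log(1/\rho')}{\delta\lambda}.
\]
In addition, \textsc{First} satisfies $\E L_0\le\mu(\X_0^c)+\bar\xi$.
\end{lemma}
\begin{proof}
Let $\X_1:=\{x\in\X_0:\xi(x)<1\}$, so that $\mu(\X_1^c)\le\mu(\X_0^c)+\bar\xi$.
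At $x\in\X_1$, the output of \textsc{First} misses $G(x)$ with conditional probability $r_x(G(x)^c)$ if nothing is kept there, and $\theta(x)$ otherwise.
Both are at most $\xi(x)$.
Since $\xi\ge1$ on $\X_0\setminus\X_1$, the bound in expectation follows.

\emph{Poissonization.}
We have $\PP[n'>n/2]\le2^{-n/2}\,\E2^{n'}=2^{-n/2}e^{n/8}\le e^{-n/5}$.
At this cost in probability, we may analyze the procedure that always uses $n'$ fresh pairs.
The lists kept at different prompts are then independent.
At $x\in\X_1$, the numbers $U$ and $V$ of kept completions outside and inside $G(x)$ are independent Poisson variables with means $\nu\theta$ and $\nu(1-\theta)$, where $\nu=n\mu(x)a(x)/8\ge\lambda\mu(x)$.

\emph{A concentration bound.}
Let $Z_x$, $x\in\X_1$, be independent indicators with $\E Z_x\le f(x)e^{-\kappa\mu(x)}$ for some $f\ge0$ and $\kappa>0$.
Then $\E e^{\kappa\mu(x)Z_x}\le1+f(x)(1-e^{-\kappa\mu(x)})\le e^{\kappa\mu(x)f(x)}$.
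Multiplying over $x$ and applying Markov's inequality shows that, with probability at least $1-\rho'$,
\begin{equation}
\label{eq:conc}
\sum_x\mu(x)Z_x\le\sum_x\mu(x)f(x)+\frac{\log(1/\rho')}{\kappa}.
\end{equation}

\emph{Prompts with nothing kept.}
A prompt $x\in\X_1$ has an empty list and a draw outside $G(x)$ with probability at most $\xi(x)e^{-\lambda\mu(x)}$.
By Eq.~\eqref{eq:conc}, with probability at least $1-\rho'$, these prompts together with $\X_1^c$ have mass at most $B$.
It remains to bound the failures in $\X_1$ with a nonempty list.

\emph{The rule \textsc{First}.}
These failures have expected mass at most $\sum_{x\in\X_1}\mu(x)\theta(x)\le\eta\bar\xi$.
Markov's inequality gives the claim.

\emph{The rule \textsc{Average}.}
The prompts in $\X_1$ with $\theta>\delta/8$ have mass at most $8\eta\bar\xi/\delta$.
At any other prompt of $\X_1$, failure means $U>\delta(U+V)$.
The indicator of this event is at most $\one\{U\ge1\}2^{U-\delta V}$.
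Using $1-2^{-\delta}\ge\delta/2$ and $\theta\le\delta/8$, we obtain
\begin{align*}
\PP[U>\delta(U+V)]
&\le e^{-\nu\theta}\big(e^{2\nu\theta}-1\big)\,e^{-\nu(1-\theta)(1-2^{-\delta})}\\
&\le2\nu\theta\,e^{\nu\delta/8-7\nu\delta/16}
\le\frac{4\theta}{\delta}\,e^{-\nu\delta/8}.
\end{align*}
The last step uses $ve^{-3v/16}\le2$ with $v=\nu\delta$.
Eq.~\eqref{eq:conc} with $f=4\eta\xi/\delta$ and $\kappa=\delta\lambda/8$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\rho'=\rho/4$.
If $e^{-n/5}>\rho'$, then $R\gtrsim1$ and (i)--(iii) hold trivially for a large enough $C$.
Otherwise, condition on the first half of the data.
Let $\X_0$ be the set of separated prompts, and define $\xi$ as in Lemma~\ref{lem:nucleus}.
By Lemma~\ref{lem:mle}, with probability at least $1-\rho'$,
\[
\bar\xi\le\frac{192\log(M/\rho')}{nm\gamma^2}\lesssim R.
\]
Lemma~\ref{lem:round} now gives (i) and (ii), with total failure probability at most $4\rho'$.

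For (iii), run \textsc{Best} and \textsc{Average} with the same randomness.
They agree wherever nothing is kept.
At any other prompt, if \textsc{Average} puts mass at least $1/2$ on $G(x)$, then some kept completion lies in $G(x)$.
Because $G(x)$ is an upper level set, so does the completion chosen by \textsc{Best}.
Thus $L_0$ for \textsc{Best} is at most $L_{1/2}$ for \textsc{Average}, and (ii) applies.

Finally, integrating the tail bound of Lemma~\ref{lem:mle} gives $\E\bar\xi\le192(1+\log M)/(nm\gamma^2)$ for every $n$.
The last statement of Lemma~\ref{lem:round} then gives the bound in expectation.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:maps}}
\label{app:maps}
For a nonempty set $A\subseteq\Y$, let $\mathcal P_A$ consist of the distributions that are constant on $A$, give $A$ mass at least $m$, and are at most $\eta$ times that constant off $A$.
This set is nonempty, convex, and compact.
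By Eq.~\eqref{eq:params}, $\pi_\alpha(\cdot\mid x)\in\mathcal P_{\ys(x)}$ for every $x$.
Define
\[
J(A,A'):=\max\Big\{\frac{|A\setminus A'|}{|A|},\frac{|A'\setminus A|}{|A'|}\Big\}.
\]

\begin{lemma}[Testing two maximizer sets]
\label{lem:test}
For nonempty $A,A'\subseteq\Y$, there is a function $\phi=\phi_{A,A'}:\Y\to\mathbb R$ such that, for all $p\in\mathcal P_A$ and $p'\in\mathcal P_{A'}$,
\[
\max\big\{\E_pe^{-\phi},\ \E_{p'}e^{\phi}\big\}\le1-m\gamma^2J(A,A')/16.
\]
\end{lemma}
\begin{proof}
If $A=A'$, take $\phi=0$.
Otherwise $J:=J(A,A')>0$.
We first show that $H^2(p,p')\ge m\gamma^2J/4$ for all such $p,p'$.
Let $\ell$ and $\ell'$ be their values on $A$ and $A'$, and assume by symmetry that $\ell\ge\ell'$.
If $\sqrt{\ell'}\le(1-\gamma/2)\sqrt\ell$, then each point of $A$ contributes at least $\gamma^2\ell/4$ to $H^2$, for a total of at least $m\gamma^2/4$.
Otherwise, $\sqrt p-\sqrt{p'}\ge\gamma\sqrt\ell$ on $A\setminus A'$, and $\sqrt{p'}-\sqrt p\ge\gamma\sqrt\ell/2\ge\gamma\sqrt{\ell'}/2$ on $A'\setminus A$.
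Since $\ell\ge m/|A|$ and $\ell'\ge m/|A'|$, the bound follows in this case too.

The quantity $\E_pe^{-\phi}+\E_{p'}e^\phi$ is continuous, convex in $\phi$, and affine in $(p,p')$ on a compact convex set.
The minimax theorem \citep{sion} therefore lets us exchange the infimum over $\phi$ with the maximum over $(p,p')$.
For fixed $(p,p')$, the infimum is $2\sum_y\sqrt{p(y)p'(y)}=2-H^2(p,p')$.
Hence some $\phi$ satisfies
\[
\max_p\E_pe^{-\phi}+\max_{p'}\E_{p'}e^\phi\le2-m\gamma^2J/8.
\]
Adding a suitable constant to $\phi$ replaces both maxima by their geometric mean, which is at most $1-m\gamma^2J/16$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:maps}]
Let $\rho'=\rho/5$ and $\tau=\log(M/\rho')$.
For $S,S'\in\mathcal S$, say that $S$ \emph{eliminates} $S'$ if
\[
\Phi_{S,S'}:=\sum_{i\le n/2}\phi_{S(x_i),S'(x_i)}(y_i)>\tau.
\]
Let $\widehat S$ be a map that is not eliminated, or an arbitrary member of $\mathcal S$ if there is none.
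Put $\bar J(S):=\E_{x\sim\mu}J(\ys(x),S(x))$.
By Lemma~\ref{lem:test},
\[
\E e^{\Phi_{S,\ys}}\le1,\qquad\E e^{-\Phi_{\ys,S}}\le e^{-nm\gamma^2\bar J(S)/32}.
\]
Markov's inequality and union bounds show that, with probability at least $1-2\rho'$, the map $\ys$ survives and eliminates every $S$ with $\bar J(S)\ge64\tau/(nm\gamma^2)$.
On this event $\bar J(\widehat S)\lesssim R$.

Let $w_x$ be the indicator of $\widehat S(x)$, let $r_x$ be uniform on $\widehat S(x)$, and set $\xi(x)=2J$, where $J=J(\ys(x),\widehat S(x))$.
If $\xi(x)<1$, then
\[
r_x(\ys(x)^c)\le J,\qquad a\ge m(1-J)\ge\frac m2,\qquad
\theta\le\eta\,\frac{|\widehat S(x)\setminus\ys(x)|}{|\widehat S(x)\cap\ys(x)|}\le\frac{\eta J}{1-J}\le\eta\xi(x).
\]
So Eq.~\eqref{eq:filter} holds.
Apply Lemma~\ref{lem:round} with $\X_0=\X$, and conclude as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Background and proof of Theorem~\ref{thm:minimax}}
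\label{app:minimax}

\subsubsection{The upper bound}
Let $\Pi$ consist of the power distributions of the listed models.
By Eq.~\eqref{eq:params}, $\beta=0$, and by Eq.~\eqref{eq:size}, $\log(M/\rho)\lesssim\log M$.
If $\delta\le\rho$, use Theorem~\ref{thm:upper}(i) and $\eta/\rho\le2\eta/(\delta+\rho)$.
If $\delta>\rho$, use Theorem~\ref{thm:upper}(ii) and $\eta/\delta\le2\eta/(\delta+\rho)$.
The last term of (ii) is absorbed, because Eq.~\eqref{eq:size} gives $\delta^{-1}\log(1/\rho)\le(1+\eta/\delta)\log M$.

\subsubsection{A family of base distributions}
All our lower bounds use one construction.
Fix integers $b\ge1$ and $K\ge2$, and set
\[
s:=b(K-1),\qquad u:=\lfloor se^g(1-c)/c\rfloor\ge s\ge b.
\]
Take a grid $A=[b]\times[K]$ of completions, with $b$ rows, and $u-b$ further \emph{padding} completions.
For $z\in[K]^b$, define $\pi^z$ by normalizing the following weights.
The $b$ cells $(i,z_i)$ and the padding completions have weight $e^{-g}$.
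The other $s$ cells have weight $1$, and they form the maximizer set $G_z$.
We choose $T$ large enough to embed these completions in $\mathcal V^T$, and give weight zero to all others.

The distribution $\pi^z$ has margin $g$, and $\pi^z(G_z)=s/(s+ue^{-g})\ge c$.
Its power distribution has weights $1$ and $\eta$, with a normalizer $Z=s+u\eta$ that does not depend on $z$.
Since $\lfloor v\rfloor\ge v/2$ for $v\ge1$, Eq.~\eqref{eq:params} gives
\begin{equation}
\label{eq:Z}
s/Z\le2m.
\end{equation}

Conditioned on the grid, the power distribution has density
\[
f_z(i,j)=\frac{K\,\eta^{\one\{j=z_i\}}}{K-1+\eta}\ge\eta
\]
with respect to the uniform law $\mathsf U$ on $A$.
Whether we average over a uniform cell with $z$ fixed, or over a uniform $z$ with the cell fixed,
\begin{equation}
\label{eq:moments}
\E f=1,\qquad
\E f^2=1+\frac{(K-1)(1-\eta)^2}{(K-1+\eta)^2}\le1+\frac{(1-\eta)^2}{K-1}.
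\end{equation}
In each instance below, the unassigned prompt mass goes to one extra prompt, where all models are the same point mass.

\subsubsection{Many rare prompts}
\label{app:assouad}
We first show that $n^\star\gtrsim\log M/(\epsilon m\gamma^2)$.
Take $d=\lfloor\log_2M\rfloor$ prompts $x^1,\dots,x^d$, each of mass $8\epsilon/d$.
For $z\in[2]^d$, let the base model at $x^i$ be $\pi^{z_i}$, with $b=1$ and $K=2$.
Changing $z_i$ swaps two teacher probabilities, $1/Z$ and $\eta/Z$.
By Eq.~\eqref{eq:Z}, the two laws of one pair are at squared Hellinger distance
\[
\frac{8\epsilon}{d}\cdot\frac{2\gamma^2}{Z}\le\frac{32\epsilon m\gamma^2}{d}.
\]
Squared Hellinger distance is subadditive over independent samples, and total variation distance is at most $H$.
So if $n\le d/(128\epsilon m\gamma^2)$, the two laws of the data are within total variation distance $1/2$.

Because $\delta<1/2$, no student succeeds at $x^i$ for both values of $z_i$.
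For uniform $z$, every learner therefore fails at $x^i$ with probability at least $1/4$.
The total mass $L'$ of its failures among these prompts satisfies $\E L'\ge2\epsilon$ and $L'\le8\epsilon$.
Hence $\PP[L'>\epsilon]\ge1/7>\rho$, which proves the bound.

\subsubsection{One frequent prompt}
Put $\sigma:=\delta+\rho$.
If $\eta<18\sigma$, the previous bound already matches Eq.~\eqref{eq:minimax}.
Assume $\eta\ge18\sigma$, and set
\[
K:=\Big\lfloor\frac{\eta}{9\sigma}\Big\rfloor\ge2,\qquad
k_0:=\Big\lfloor\frac{K\log M}{16\gamma^2}\Big\rfloor,\qquad b:=k_0^2.
\]
For $C_0$ large enough, Eq.~\eqref{eq:size} gives $k_0\ge1$, $(\log M)^2\le M^{1/8}$, and $(\rho\gamma)^{-4}\le M^{1/8}$.
Since $K\le1/\rho$, it follows that
\begin{equation}
\label{eq:small}
bKM^{-1/4}\le\frac{(\log M)^2}{\rho^3\gamma^4}M^{-1/4}\le\rho\le\frac{\eta}{2K}.
\end{equation}

Use a single prompt $x^1$ of mass $2\epsilon$.
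A \emph{code} $\mathcal C=(z^1,\dots,z^M)$ of words in $[K]^b$ defines an instance whose $l$th model equals $\pi^{z^l}$ at $x^1$.
Suppose that $n\le k_0/(16\epsilon m)$ and that every code admits a successful learner; fix one for each code.
Let $r$ be its output distribution at $x^1$.
Since $\mu(x^1)>\epsilon$, success under model $l$ requires $r(G_{z^l}^c)\le\delta$.
Thus, for every code and every true index $l$,
\begin{equation}
\label{eq:success}
\E\,r(G_{z^l}^c)\le\delta+\rho=\sigma.
\end{equation}
We contradict this by drawing the words independently and uniformly, and drawing $l$ uniformly.

Call a pair \emph{active} if its prompt is $x^1$ and its completion lies in the grid.
By Eq.~\eqref{eq:Z}, this has probability $2\epsilon(s+b\eta)/Z\le8\epsilon m$.
So with probability at least $1/2$, the number $k$ of active pairs is at most $k_0$.
The positions of the active pairs and the values of the inactive pairs are independent of $(\mathcal C,l)$.
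Condition on them, with $k\le k_0$, and on the learner's internal randomness.
The output $r$ is now a function of $\mathcal C$ and the active completions $y_1,\dots,y_k$.
Under the word $z$, these completions have density $F(z):=\prod_{h=1}^kf_z(y_h)$ with respect to $\mathsf U^k$.
The conditional mean of $r(G_{z^l}^c)$ therefore equals
\begin{equation}
\label{eq:bayes}
\E_{y_1,\dots,y_k\sim\mathsf U}\,\E_{\mathcal C}\sum_{y\in\Y}r(y)W_y,
\qquad W_y:=\frac1M\sum_{l=1}^MF(z^l)\one\{y\notin G_{z^l}\}.
\end{equation}
For $y\notin A$, all the indicators in $W_y$ equal one.
Hence $\sum_yr(y)W_y\ge\min_{y\in A}W_y$, whatever the learner does.

Under $\mathsf U^k$, the completions lie in distinct rows with probability at least $1-k^2/(2b)\ge1/2$.
Fix such completions.
For uniform $z$, the factors of $F(z)$ are then independent.
By Eq.~\eqref{eq:moments} and $1-\eta\le2\gamma$,
\[
\E_zF(z)^2\le\exp(8\gamma^2k/K)\le\sqrt M.
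\]
Each $W_y$ is an average of $M$ independent terms, so $\mathrm{Var}_{\mathcal C}(W_y)\le M^{-1/2}$.
For $y=(i,j)$, the event $y\notin G_z$ is the event $z_i=j$, which has probability $1/K$.
Given this event, the factors of $F(z)$ from other rows still have mean one.
There is at most one factor from row $i$, and it is at least $\eta$.
Thus $\E_{\mathcal C}W_y\ge\eta/K$, and Eq.~\eqref{eq:small} yields
\[
\E_{\mathcal C}\min_{y\in A}W_y
\ge\frac\eta K-\sum_{y\in A}\E_{\mathcal C}\big|W_y-\E_{\mathcal C}W_y\big|
\ge\frac\eta K-bKM^{-1/4}\ge\frac{\eta}{2K}.
\]
The quantity in Eq.~\eqref{eq:bayes} is therefore at least $\eta/(4K)$.
Removing the conditioning gives $\E\,r(G_{z^l}^c)\ge\eta/(8K)\ge9\sigma/8$, which contradicts Eq.~\eqref{eq:success}.
We conclude that
\[
n^\star>\frac{k_0}{16\epsilon m}\gtrsim\frac{\eta}{\delta+\rho}\cdot\frac{\log M}{\epsilon m\gamma^2}.
\]
This completes the proof of Theorem~\ref{thm:minimax}.\qed

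\subsection{Proof of Proposition~\ref{prop:proper}}
\label{app:proper}
\begin{proof}
Use one prompt of mass $2\epsilon$ and the family above, with $c=1/2$ and $K=\lceil1/(4\delta)\rceil\ge2$.
Here $u\le se^g$ and $\eta\le e^{-g}$, so $Z\le2s$.
Let $b\ge M$ be a power of two.
The rows of a Hadamard matrix provide $M$ words in $[2]^b\subseteq[K]^b$, any two of which differ in $b/2$ coordinates.
For distinct words $z,z'$, the teacher of $z'$ gives probability $1/Z$ to each cell $(i,z_i)$ with $z_i\ne z_i'$.
Its mass outside $G_z$ is therefore at least $b/(2Z)\ge1/(4(K-1))>\delta$.
So a learner with output in $\Pi$ succeeds only if it identifies the true word.

Draw the true word uniformly.
Compare the law of one pair with the reference law in which active completions are uniform on the grid.
By Eq.~\eqref{eq:moments} and $D_{\mathrm{KL}}\le\chi^2$, the KL divergence to this reference is at most $2\epsilon/(K-1)\le16\epsilon\delta$.
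The reference does not depend on the word, so the mutual information $I$ between the word and the data is at most $16n\epsilon\delta$.
Fano's inequality bounds the probability of identification by $(I+\log2)/\log M$.
For this to reach $1/2$ when $M\ge16$, we need $I\ge\frac14\log M$, and hence $n\ge\log M/(64\delta\epsilon)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:query}}
\label{app:query}
\begin{proof}[Proof of (i)]
Fix a prompt, and write $\kappa=\pi(\ys(x)\mid x)$, $a=\max_y\pi(y\mid x)$, and $v=(N-1)\kappa$.
Suppose $v\ge4$.
The Best-of-$N$ teacher gives the maximizers mass $1-(1-\kappa)^N\ge0.9$.
There are $\kappa/a$ of them, so by symmetry each has probability $\ell\ge0.9a/\kappa$.
A non-maximizer is selected only if it is drawn and no maximizer is drawn.
This has probability at most
\[
Na(1-\kappa)^{N-1}\le2ve^{-v}a/\kappa\le8e^{-4}a/\kappa\le\ell/4.
\]
The prompt is therefore $(1/2,1/4)$-separated.
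By Markov's inequality, $\beta\le\PP_{x\sim\mu}[v<4]\le4\bar C/(N-1)\le\epsilon/2$.
Theorem~\ref{thm:upper}(iii) then gives $L_0\le\epsilon$ for some $n\lesssim\log(M/\rho)/\epsilon$.
Multiplying by $N$ gives the stated cost.
\end{proof}

\begin{proof}[Proof of (ii)]
Use the instance of Appendix~\ref{app:assouad} with $g=1$ and $c=16\epsilon/\bar C\le1/2$.
Every model has $C_{\mathrm{cov}}\le1+8\epsilon/c\le\bar C$.
By Eq.~\eqref{eq:Z} with $\alpha=1$, the two grid cells at a prompt $x^i$ have total base probability at most $4c$.
Changing $z_i$ affects neither the probability nor the reported likelihood of any other completion.
The two transcripts can thus be coupled to agree unless some completion drawn at $x^i$ falls in the grid.
Their total variation distance is at most
\[
nN\cdot\frac{8\epsilon}{d}\cdot4c=\frac{512\,nN\epsilon^2}{\bar Cd}.
\]
If this is at most $1/2$, the last paragraph of Appendix~\ref{app:assouad} shows that the learner fails with probability more than $\rho$.
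Hence $nN\gtrsim\bar C\log M/\epsilon^2$.

Next, take the same construction with $d=1$.
A sampled prompt and its $N$ completions hit the grid with probability at most $h:=8\epsilon\min\{1,4cN\}\le1/2$.
There is no hit at all with probability at least $(1-h)^n\ge e^{-2nh}\ge\exp(-1024\,nN\epsilon^2/\bar C)$.
On this event the two models give the same law for the transcript, and no student succeeds for both.
The two failure probabilities therefore sum to at least $\exp(-1024\,nN\epsilon^2/\bar C)$.
Their sum is also at most $2\rho$, so $nN\gtrsim\bar C\log(1/\rho)/\epsilon^2$.
Choosing whichever of the two instances gives the larger bound proves (ii).
\end{proof}

\end{document}
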